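# The Price of Simultaneous Dimension and Variable Selection in Sufficient Dimension Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse sufficient dimension reduction has two discrete targets, the dimension of a subspace and the set of predictors it involves. The SEAS estimator of Zeng, Mai and Zhang (2024) pursues both through one convex program. We ask how many observations are needed before the minimizer itself has exactly the right rank and the right nonzero rows. Suppose that $s$ of $p$ predictors are relevant, with coefficients of order at least $s^{-1/2}$, and that an irrepresentable condition holds. We show that SEAS reaches either target with $n\asymp s\log p$ observations. To reach both it needs $n\gtrsim s^2$ in the worst case, however it is tuned. No convex penalty with the same symmetries can lower this requirement below $s^{3/2}$, and a randomly reweighted nuclear norm attains that order. Penalizing the nuclear norm of the fitted values restores the optimal order $s\log p$. All three orders are sharp.

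**Keywords:** Convex regularization, rank consistency, sufficient dimension reduction, variable selection.

## 1 Introduction

Sufficient dimension reduction (SDR) replaces a predictor $X\in\mathbb R^p$ by a few linear combinations that carry its information about a response $Y$. The central subspace (Cook, 1998) is the smallest subspace $\mathcal S$ for which $Y$ and $X$ are independent given the projection of $X$ onto $\mathcal S$. Sliced inverse regression (SIR; Li, 1991) and principal fitted components (PFC; Cook and Forzani, 2008) approach it through the span of
$$B^\star=\Sigma^{-1}U,\qquad \Sigma=\mathrm{Cov}(X),\qquad U=\mathrm{Cov}\{X,f(Y)\},$$
where $f(Y)\in\mathbb R^H$ collects slice indicators or fitting functions. In high dimensions, one must find both the rank $d^\star$ of $B^\star$ and the set $S$ of its $s$ nonzero rows.

Zeng, Mai and Zhang (2024) proposed SEAS, which combines a group Lasso penalty for $S$ with a nuclear norm penalty for $d^\star$. Their theory obtains $d^\star$ by thresholding the singular values of the minimizer at level $\sqrt{s\log p/n}$, and it places no lower bound on the nuclear norm penalty. Their algorithm uses only a numerical tolerance. This raises a question: *when do the penalties themselves select the dimension and the variables at the same time?*

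We call a minimizer *exact* if it has rank $d^\star$ and row support $S$. On the model class of Section 4.1, the sample sizes needed for exactness are as follows.

| Penalty | Necessary and sufficient order of $n$ |
|---|---|
| SEAS, with the best tuning | $s^2+s\log p$ |
| Best convex penalty with the symmetries of SEAS | $s^{3/2}+s\log p$ |
| Group Lasso plus nuclear norm of the fitted values | $s\log p$ |

First, the two penalties of SEAS obstruct each other. Each selection task alone needs only $s\log p$ observations, but the two together need $s^2$. Earlier work covers support recovery by the group Lasso (Obozinski et al., 2011) and rank recovery by the nuclear norm (Bach, 2008; Lee et al., 2015). Vaiter et al. (2018) treat sums of such penalties in fixed dimension, where the obstruction does not appear. Bunea et al. (2011) observed numerically that rank selection and estimation favor different nuclear norm tunings. Oymak et al. (2015) showed that, for matrix recovery, a sum of norms is no better in order than its best component.

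Secondly, part of this price cannot be avoided by redesigning the penalty. The $s^{3/2}$ lower bound holds for every convex penalty that is coordinate-independent and treats the predictors symmetrically. The penalty need not be a norm or be computable. We attain the bound by averaging the nuclear norm over heavy-tailed row weights. These weights are borrowed from the subspace embeddings of Woodruff and Zhang (2013), who build on an idea of Andoni.

Finally, the price disappears when the penalty uses the design. The nuclear norm of the fitted values is familiar from reduced-rank regression (Chen et al., 2013). We prove that adding it to the group Lasso gives an exact minimizer at the information-theoretic sample size. For comparison, Bunea et al. (2012) obtained prediction bounds for nonconvex joint selection. Wen et al. (2022) proved joint consistency for a nonconvex algorithm, under conditions that require $n\gg s^5\log p$ at our signal strength.

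### 1.1 Notation

For a matrix $B$, we write $B_j$ for its $j$-th row, viewed as a column vector, and $B_S$ for the rows in $S$. The projection onto its column space is $P_B$. We use $\|B\|$, $\|B\|_F$ and $\|B\|_*$ for the spectral, Frobenius and nuclear norms, and set $\|B\|_{2,1}=\sum_j\|B_j\|$.

The *data matrix* of a random vector contains its $n$ i.i.d. observations as rows, centered and divided by $\sqrt n$. Those of $X$ and $f(Y)$ are $\mathbb X$ and $\mathbb F$. Subscripts on data matrices select columns. We set $\nu=\sqrt{s/n}$. Limits are taken as $s\to\infty$, and "with high probability" means with probability tending to one. The positive constants $c,C$ may change between lines.

## 2 Method

### 2.1 Review of SEAS

Let $\widehat\Sigma=\mathbb X^\top\mathbb X$ and $\widehat U=\mathbb X^\top\mathbb F$. For a convex penalty $\Omega$, let $\widehat B$ minimize
$$Q(B)=\tfrac12\mathrm{tr}(B^\top\widehat\Sigma B)-\mathrm{tr}(B^\top\widehat U)+\Omega(B),\qquad B\in\mathbb R^{p\times H}.\tag{1}$$
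Up to a constant, the loss equals $\frac12\|\mathbb F-\mathbb XB\|_F^2$. SEAS takes $\Omega(B)=\lambda_1\|B\|_{2,1}+\lambda_2\|B\|_*$.

We call a finite convex penalty *symmetric* if $\Omega(\Pi BO)=\Omega(B)$ for every signed permutation matrix $\Pi$ and every orthogonal matrix $O$. Invariance under $O$ is the coordinate independence of Chen et al. (2010). Invariance under $\Pi$ says that the order and signs of the predictors are immaterial. The SEAS penalty is symmetric.

### 2.2 Three penalties

We study the family
$$\Omega(B)=\lambda_1\|B\|_{2,1}+\lambda_2\Psi(B),\qquad \Psi(B)=\mathrm E_D\|DB\|_*,$$
with three choices of $D$.

- **(N)** $D=I_p$. This is SEAS.
- **(R)** $D=\mathrm{diag}(\xi_1,\dots,\xi_p)$, where the $\xi_j$ are i.i.d. with $\mathbb P(\xi_j\le t)=\exp(-c_0t^{-4/3})$ and $c_0$ is chosen so that $\mathrm E\xi_j=1$. After averaging, the penalty is nonrandom and symmetric.
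- **(F)** $D=\mathbb X$. This penalizes the fitted values and is not symmetric.

A penalty selects the rank through its kink at low-rank matrices. The next lemma measures how much noise the kink can absorb. Put $\kappa_B(\Delta)=\mathrm E_D\|(I-P_{DB})D\Delta\|_*$.

**Lemma 1.** *Let $q=2$ for (N) and (F), and $q=4$ for (R). Let $B,V,\Delta\in\mathbb R^{p\times H}$ be supported on a set $\mathcal T$ of rows, with $B^\top V=0$. For (F), assume $\widehat\Sigma_{\mathcal{TT}}\succeq I/(2K)$. Then, with $v_h$ the columns of $V$ and $C$ depending only on $(K,H)$,*
$$\langle V,\Delta\rangle\le C\max_h\|v_h\|_q\,\kappa_B(\Delta).$$

Thus reweighting replaces the $\ell_2$ norm of the noise by its $\ell_4$ norm.

## 3 Estimation procedure

The ADMM algorithm for SEAS adapts to (F) by splitting $A=\mathbb XB$. Given a step size $\gamma$ and a dual variable $\omega$, each iteration has three steps.

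1. Update $B$ by minimizing $\frac{1+\gamma}{2}\|\mathbb XB\|_F^2-\langle\mathbb XB,\mathbb F-\omega+\gamma A\rangle+\lambda_1\|B\|_{2,1}$.
2. Update $A$ by soft-thresholding the singular values of $\mathbb XB+\omega/\gamma$ at $\lambda_2/\gamma$.
3. Replace $\omega$ by $\omega+\gamma(\mathbb XB-A)$.

Penalty (R) serves only to show that the exponent $3/2$ is attainable.

## 4 Theory

### 4.1 General results

Fix $H$ and $K>1$. Let $\mathcal P$ be the class of distributions satisfying the following assumptions.

**(A1)** The vector $V=(X,f(Y))$ satisfies $\mathrm E\exp(a^\top V)\le\exp(K\|a\|^2/2)$ for all $a$, and $\mathrm{Cov}(V)\succeq I/K$.

**(A2)** $B^\star$ has exactly $s$ nonzero rows, each of norm at least $1/(K\sqrt s)$. Its nonzero singular values are at least $1/K$.

**(A3)** For each $j$,
$$X_j=a_j^\top X_{S\setminus j}+c_j^\top f(Y)+\eta_j,\qquad \mathrm E(e^{t\eta_j}\mid X_{S\setminus j},Y)\le e^{Kt^2/2}\ \text{ for all }t.$$
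Here $\|a_j\|_1\le K$ for $j\in S$, and $\|a_j\|_1\le1-1/K$ for $j\notin S$.

The linear form in (A3) holds automatically in the PFC model and in linear discriminant analysis. For $j\notin S$, the bound on $a_j$ is the usual irrepresentable condition. For SIR, (A1) applies after dropping the redundant direction of the centered slice indicators.

Define
$$\psi_{\rm N}=\sqrt{\frac sn}+\sqrt{\frac{\log p}n},\qquad \psi_{\rm R}=\frac sn+\frac{s^{1/4}}{\sqrt n}+\sqrt{\frac{\log p}n},\qquad \psi_{\rm F}=\sqrt{\frac{\log p}n}.$$

**Theorem 1.** *There are constants $\epsilon,L,C>0$, depending only on $(K,H)$, with the following property. For any of the three penalties, with its corresponding $\psi$, take a nonrandom $\lambda_1$ such that $L\psi\le\lambda_1\le\epsilon/\sqrt s$. Set $\lambda_2=\lambda_1/(2K)$ for (N) and (R), and $\lambda_2=\sqrt s\,\lambda_1$ for (F). Then, with high probability uniformly over $\mathcal P$, the minimizer is unique and exact, and*
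$$\|\widehat B-B^\star\|_F+\|P_{\widehat B}-P_{B^\star}\|_F\le C\sqrt s\,\lambda_1.$$

The interval for $\lambda_1$ is nonempty at the following sample sizes.

**Corollary 1.** *With suitable tuning, the minimizer is exact with high probability if $n\ge C(s^2+s\log p)$ for (N), if $n\ge C(s^{3/2}+s\log p)$ for (R), and if $n\ge Cs\log p$ for (F).*

With the smallest admissible $\lambda_1$, penalty (F) also retains the estimation rate $\sqrt{s\log p/n}$ established for SEAS. We next show that SEAS performs each task separately with $s\log p$ observations.

**Theorem 2.** *There are $\epsilon,L>0$, depending only on $(K,H)$, such that the following hold for SEAS with high probability uniformly over $\mathcal P$, when $n\ge Ls\log p$ and $\lambda_1=\epsilon/\sqrt s$.*

*(i) If $\lambda_2=0$, the minimizer has row support $S$.*

*(ii) If $\lambda_2=\epsilon$, every minimizer has rank $d^\star$.*

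### 4.2 Lower bounds for PFC and SIR

Let $Y=(Y_1,Y_2)$ be uniform on $\{-1,1\}^2$ and put $T=(Y_1,Y_2,0)^\top$. Let $G_1,\dots,G_p$ be i.i.d. standard normal, independent of $Y$. Set
$$X_j=\Gamma_j^\top T+\tau G_j\ \ (j\le s),\qquad X_{s+k}=\tfrac12X_k+G_{s+k}\ \ (k=1,2),\qquad X_j=G_j\ \ (j>s+2).$$
Fix a small absolute constant $b>0$. Put $m=b^2/\sqrt s$, $J=\lceil\sqrt s\rceil$ and $s'=s-J-2$. The rows of $\Gamma\in\mathbb R^{s\times3}$ are of three kinds:

- two *dominant* rows, $\Gamma_1=e_1$ and $\Gamma_2=e_2$;
- $J$ *ring* rows, $m(\cos(2\pi i/J),\sin(2\pi i/J),0)^\top$ for $i=1,\dots,J$;
- $s'$ *ladder* rows, $\alpha_ie_2$ with $\alpha_i=bs^{-1/2}(1+i/s)$ for $i=1,\dots,s'$.

We consider two versions.

**(M1)** $\tau=1$ and $f=(Y_1,\;Y_2+Y_1Y_2/2,\;Y_1Y_2)^\top$. This is a PFC model, and $B^\star$ spans the central subspace.

**(M2)** $\tau^2=1+Y_1/2$ and $f=(Y_1,Y_2,Y_1Y_2)^\top$. This is SIR with four equiprobable slices in orthonormal coordinates, and $B^\star$ spans the SIR subspace.

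Both models have $d^\star=2$ and belong to $\mathcal P$ for $H=3$ and an absolute constant $K$. Model (M2) shows that standardizing $f$ does not remove the lower bounds.

**Theorem 3.** *Assume (M1) or (M2), with $n/s\to\infty$ and $n\le s^2$. With high probability, there is no pair $\lambda_1,\lambda_2\ge0$ for which SEAS has an exact minimizer.*

The intuition is as follows. On an active row, the group Lasso subgradient lies in the estimated row space, so it cancels none of the noise outside that space. The nuclear norm must cancel this noise, which requires $\lambda_2\gtrsim\sqrt{s/n}$. It then shrinks a dominant coefficient by about $\lambda_2$, and a correlated irrelevant predictor enters unless $\lambda_1\gtrsim\lambda_2$. But the weak predictors survive only if $\lambda_1\lesssim s^{-1/2}$.

**Theorem 4.** *There is an absolute constant $C_0$ with the following property. Assume (M1) or (M2), with $p\ge s^{C_0}$ and $C_0s\log s\le n\le s^{3/2}$. Take any nonrandom family of at most $s$ symmetric convex penalties, which may depend on $n$ and on the true distribution. With high probability, no member of the family has an exact minimizer.*

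Allowing a family covers any data-driven search over a grid of that size. The obstruction here is of second order. Fitting $s$ noisy rows tilts the estimated row space by an angle of order $s/n$, which leaves a residual of that order on a dominant row. A symmetric penalty that admits the weak predictors can balance this residual only if $s/n\lesssim s^{-1/2}$.

The term $s\log p$ is necessary for every method. In (M1), make all irrelevant predictors pure noise, and place one ring predictor at an unknown position among $p-s+1$. The pairwise Kullback–Leibler divergences are at most $nm^2$. By Fano's inequality, support recovery requires $n\ge cs\log(p-s+1)$. Hence all three orders in Corollary 1 are sharp for $H=3$ and large $K$, when $p$ exceeds a fixed power of $s$.

## 5 Discussion

For a single convex program, dimension selection and variable selection can be much harder together than apart. Replacing $\|B\|_*$ by $\|\mathbb XB\|_*$ removes the conflict and changes the algorithm only slightly.

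Our lower bounds concern the minimizer itself. They do not apply to procedures that threshold it afterwards, so they are consistent with the theory of Zeng, Mai and Zhang (2024). Our upper bounds assume bounded $H$ and the inverse regression structure (A3), and their tuning depends on the order of $s$. We have not examined finite-sample performance.

Theorem 4 uses correlation between the noise inside and outside the true row space. This correlation vanishes when the errors are homoscedastic and $f$ is also standardized. The best exponent for symmetric penalties in that subclass remains open.

# Supplementary Materials

We use the following fact (Watson, 1992). Let $A$ have compact singular value decomposition $A_1\Lambda A_2^\top$, and write $\mathrm{pol}(A)=A_1A_2^\top$. The subgradients of the nuclear norm at $A$ are $\mathrm{pol}(A)+W$, where $\|W\|\le1$, $A_1^\top W=0$ and $WA_2=0$. Hence its directional derivative along $\Delta$ is
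$$\langle\mathrm{pol}(A),\Delta\rangle+\|(I-A_1A_1^\top)\Delta(I-A_2A_2^\top)\|_*.\tag{2}$$

## A Proofs of the upper bounds

In this section, $c$ and $C$ depend only on $(K,H)$. We choose $\epsilon$ small and then $L$ large.

### A.1 Proof of Lemma 1

Let $q'$ be conjugate to $q$, and let $\delta_h$ be the columns of $\Delta$. Since $B^\top V=0$, Hölder's inequality gives
$$\langle V,\Delta\rangle\le\max_h\|v_h\|_q\sum_h\min_t\|\delta_h-Bt\|_{q'}.$$
Also $\|(I-P_{DB})D\Delta\|_*\ge\min_t\|D(\delta_h-Bt)\|_2$ for each $h$.

It therefore suffices to prove the following for any subspace $\mathcal V$ of dimension $k\le H+1$ supported on $\mathcal T$. With probability at least $1/2$ over $D$, we have $\|Dy\|_2\ge c\|y\|_{q'}$ for all $y\in\mathcal V$. This is immediate for (N) and (F).

For (R), we follow Woodruff and Zhang (2013). Multiplying distribution functions shows that $\|Dy\|_\infty$ has the law of $\|y\|_{4/3}\,\xi_1$. Take an Auerbach basis $y_1,\dots,y_k$ of $(\mathcal V,\|\cdot\|_{4/3})$. These are unit vectors in which every $y$ has coefficients bounded by $\|y\|_{4/3}$. By Markov's inequality, $\sum_i\|Dy_i\|_\infty\le4k$ with probability at least $3/4$. On that event, $\|Dy\|_\infty\le4k\|y\|_{4/3}$ throughout $\mathcal V$.

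The unit sphere of $\mathcal V$ has a $t/(8k)$-net of size at most $(1+16k/t)^k$. Each net point satisfies $\|Dy\|_\infty\ge t$ except with probability $\exp(-c_0t^{-4/3})$. For small $t=t(H)$, the union of these exceptions has probability at most $1/4$. On the remaining event, $\|Dy\|_2\ge\|Dy\|_\infty\ge t/2$ on the whole sphere. ∎

### A.2 Concentration

Let $Z=\widehat U-\widehat\Sigma B^\star$. This is the sample covariance between $X$ and $f-B^{\star\top}X$, which are uncorrelated. Standard sub-Gaussian bounds (Wainwright, 2019, Chapters 2 and 6) give two facts.

First, with high probability the sample covariance of $(X_S,f)$ is within $C\nu$ of its population value in spectral norm. In particular, $\|Z_S\|_F\le C\nu$.

Second, for a column $z$ of $Z$, a fixed unit vector $x$ and $t\le n$,
$$\mathbb P\big(|x^\top z|>C\sqrt{t/n}\big)\le Ce^{-t}.\tag{3}$$
Thus $\max_j\|Z_j\|\le C\sqrt{\log p/n}$ with high probability.

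For each $k\le s$, apply (3) with $t=2k\log(2es/k)$ to all vectors having $k$ entries $\pm k^{-1/2}$ in $S$ and zeros elsewhere. There are at most $(2es/k)^k$ of them. With high probability, for every $k$, the $k$-th largest entry of $z_S$ in absolute value is at most $C\sqrt{\log(2es/k)/n}$. Summing fourth powers gives
$$\|z_S\|_4\le Cs^{1/4}/\sqrt n.\tag{4}$$

### A.3 Proof of Theorem 1

We use a primal-dual witness (Obozinski et al., 2011) together with a rank-constrained candidate, as in Vaiter et al. (2018). The tuning condition implies $\nu\to0$, so the eigenvalues of $\widehat\Sigma_{SS}$ lie in $[1/(2K),2K]$ with high probability. Let $\widetilde B$ be the unique minimizer of $Q$ among matrices supported on $S$.

**Step 1: estimation.** Suppose $B$ is supported on $S$ and $Q(B)\le Q(B^\star)$. Put $\Delta=B-B^\star$. Then
$$\tfrac12\|\mathbb X\Delta\|_F^2\le\langle Z,\Delta\rangle+\lambda_1\sqrt s\|\Delta\|_F+\lambda_2\Psi(\Delta).$$
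We have $\Psi(\Delta)\le C\|\Delta\|_F$ for (N) and (F), and $\Psi(\Delta)\le\|\Delta\|_{2,1}$ for (N) and (R). Therefore
$$\|\Delta\|_F\le C(\|Z_S\|_F+\sqrt s\,\lambda_1+\lambda_2)\le C\sqrt s\,\lambda_1\le C\epsilon.\tag{5}$$

**Step 2: rank.** Let $\bar B$ minimize $Q$ among matrices supported on $S$ with rank at most $d^\star$. By (5) and (A2), its rank is $d^\star$. Let $P$ project onto its row space, and let $V$ be $\widehat U(I-P)$ with the rows outside $S$ set to zero.

Since $Q(\bar BO)\ge Q(\bar B)$ for all orthogonal $O$, the matrix $\bar B^\top\widehat U$ is symmetric. Hence $\bar B^\top V=\widehat U^\top\bar B(I-P)=0$.

Let $\Delta$ be supported on $S$, and put $\Delta_\perp=\Delta(I-P)$. We have $\|\bar B+t\Delta\|_{2,1}\ge\|\bar B+t\Delta P\|_{2,1}$, and $D\bar B$ has the same row space as $\bar B$. By (2), the directional derivatives satisfy
$$Q'(\bar B;\Delta)\ge Q'(\bar B;\Delta P)-\langle V,\Delta_\perp\rangle+\lambda_2\kappa_{\bar B}(\Delta_\perp).$$
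The first term is nonnegative because $\bar B+t\Delta P$ has rank at most $d^\star$. By Lemma 1 and convexity, $\bar B=\widetilde B$ provided
$$\max_h\|v_h\|_q\le c\lambda_2.\tag{6}$$

To check (6), write $V_S=\widehat\Sigma_{SS}B^\star_S(I-P)+Z_S(I-P)$. For $x\in\mathrm{span}(B^\star)$,
$$\|\bar B^\top\widehat\Sigma x\|\ge\|B^{\star\top}\widehat\Sigma x\|-C\epsilon\|x\|\ge c\|x\|.$$
So $\bar B^\top V=0$ implies $\|B^\star(I-P)\|_F\le C\|\bar B^\top Z\|_F$. With $z$ ranging over the columns of $Z$, we obtain
$$\max_h\|v_h\|_q\le C\|\bar B^\top Z\|_F+C\max_z\|z_S\|_q.\tag{7}$$
For $q=2$, this is at most $C\|Z_S\|_F\le C\nu$, which proves (6) for (N) and (F).

For (R), let $Q_0$ be (1) with $(\Sigma,U)$ in place of $(\widehat\Sigma,\widehat U)$. Let $B^0$ minimize $Q_0$ among matrices supported on $S$. This matrix is nonrandom and bounded. Projecting its rows onto the row space of $B^\star$ does not increase $Q_0$, so its rank is at most $d^\star$. Hence $Q(\bar B)\le Q(B^0)$, and strong convexity gives
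$$c\|\bar B-B^0\|_F^2\le(Q_0-Q)(\bar B)-(Q_0-Q)(B^0)\le C\nu\|\bar B-B^0\|_F.$$
Applying (3) to $B^{0\top}Z$ now yields $\|\bar B^\top Z\|_F\le C(\nu^2+\sqrt{\log p/n})$. With (4), the right side of (7) is at most $C\psi_{\rm R}$, which proves (6).

**Step 3: no false positives.** Let $\Xi=\mathrm{Cov}(f-B^{\star\top}X)$. Its eigenvalues and $\mathrm{Var}(\eta_j)$ lie in $[1/K,K]$. Taking the covariance of (A3) with $f-B^{\star\top}X$ gives
$$\Xi c_j=\mathrm{Var}(\eta_j)B^\star_j.\tag{8}$$
In particular, $c_j=0$ for $j\notin S$.

For (N) and (R), let $\mathcal E=\mathbb F-\mathbb X\widetilde B$. The subgradient of $\Psi$ in the restricted optimality condition has rows of norm at most one, because $\Psi\le\|\cdot\|_{2,1}$. Padded with zeros, it is a subgradient on $\mathbb R^{p\times H}$, because deleting rows cannot increase $\Psi$.

For (F), let $\mathcal E=\mathbb F-\mathbb X\widetilde B-\lambda_2W$. Here $W$ is the nuclear norm subgradient at $\mathbb X\widetilde B$ of least Frobenius norm that satisfies the restricted optimality condition.

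In all cases, $\mathcal E$ depends only on the observations of $(X_S,Y)$, and $\|\mathcal E\|\le C$. Moreover,
$$\|\mathcal E^\top\mathbb X_k\|\le\{1+1/(2K)\}\lambda_1\qquad(k\in S).\tag{9}$$
For $j\notin S$, (A3) and a conditional sub-Gaussian union bound give
$$\|\mathcal E^\top\mathbb X_j\|\le(1-1/K)\{1+1/(2K)\}\lambda_1+C\sqrt{\log p/n}<\lambda_1.$$
The subgradient inequality gives $Q(B)-Q(\widetilde B)\ge\sum_{j\notin S}(\lambda_1-\|\mathcal E^\top\mathbb X_j\|)\|B_j\|$ for every $B$. Thus $\widetilde B$ is the unique global minimizer.

**Step 4: no false negatives.** Suppose $\widetilde B_j=0$ for some $j\in S$. Then $\widetilde B$ equals the minimizer restricted to $S\setminus j$, which depends only on the observations of $(X_{S\setminus j},Y)$. The matrix $\mathcal EP$ can be computed from that minimizer and those observations; for (F), note that $WP=\mathrm{pol}(\mathbb X\widetilde B)$.

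A conditional union bound over $j$ therefore shows that the contribution of $\eta_j$ to $P\mathcal E^\top\mathbb X_j$ is at most $C\sqrt{\log p/n}$. By (A3) and (9),
$$\|P\mathcal E^\top\mathbb Fc_j\|\le C\lambda_1.$$
On the other hand, (5) gives $\|\mathcal E^\top\mathbb F-\Xi\|\le C\epsilon$ and $\|B^\star(I-P)\|\le C\epsilon$. By (A2), the second bound implies $\|(I-P)B_j^\star\|\le C\epsilon\|B_j^\star\|$. Then (8) gives $\|P\mathcal E^\top\mathbb Fc_j\|\ge c\|B^\star_j\|\ge c/\sqrt s$. This contradicts $\lambda_1\le\epsilon/\sqrt s$.

Finally, the ranks agree, so
$$\|P_{\widehat B}-P_{B^\star}\|_F=\sqrt2\|(I-P_{\widehat B})P_{B^\star}\|_F\le\sqrt2K\|\widehat B-B^\star\|_F.\qquad∎$$

### A.4 Proof of Theorem 2

Steps 1, 3 and 4 remain valid for $\lambda_2=0$, with $P$ the projection onto the row space of $\widetilde B$. This proves (i).

For (ii), let $k=\lceil C_1s/\epsilon^2\rceil$. For large $L$, a union bound shows that, with high probability, all principal submatrices of $\widehat\Sigma$ of size at most $k+s$ have eigenvalues in $[1/(2K),2K]$.

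Put $R=\mathbb X^\top(\mathbb F-\mathbb X\widehat B)$. Every nuclear norm subgradient $W$ at $\widehat B$ satisfies $W\widehat B^\top\succeq0$. Hence $\|R_j\|\ge\lambda_1$ on each nonzero row of $\widehat B$. If there were $k$ such rows, then
$$C_1\le k\lambda_1^2\le2K\|\mathbb F-\mathbb X\widehat B\|_F^2\le2K\|\mathbb F\|_F^2\le C,$$
which is false for large $C_1$.

So the union $\mathcal T$ of $S$ and the support of $\widehat B$ has size at most $k+s$, and $\|Z_{\mathcal T}\|_F\le C\sqrt{(k+s)\log p/n}$. For large $L$, this is an arbitrarily small multiple of $\lambda_2=\epsilon$. Steps 1 and 2 for (N) are deterministic given these bounds, and they apply with $\mathcal T$ in place of $S$. The factor $\sqrt s$ in Step 1 is unchanged, since $B^\star$ has $s$ nonzero rows. Hence $\widehat B$ has rank $d^\star$. ∎

## B Proofs of the lower bounds

In this section, $c$, $C$ and the constants in $O(\cdot)$ are absolute. In particular, they do not depend on $b$. We work on events of high probability.

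### B.1 Preliminaries

In both models, $\Sigma_{SS}=I+\Gamma\Gamma^\top$, $U_S=\Gamma$ and $B^\star_S=\Gamma(I+\Gamma^\top\Gamma)^{-1}$. The other rows of $B^\star$ vanish. Let $\Gamma^0$ keep only the two dominant rows of $\Gamma$. Then $\|\Gamma-\Gamma^0\|_F\le Cb$ and $\|B_S^\star-\Gamma^0/2\|_F\le Cb$. Each row of $B^\star_S$ has norm at least $m/3$, and the third column is zero. This gives (A2) and $d^\star=2$.

Assumption (A3) holds by construction. Assumption (A1) holds because $(X,f)$ is a well-conditioned linear image of an isotropic sub-Gaussian vector.

Let $\mathbb T$, $\mathbb N$ and $\mathbb G$ be the data matrices of $T$, $(\tau G_j)_{j\le s}$ and $(G_j)_{j\le p}$. Then $\mathbb X_S=\mathbb T\Gamma^\top+\mathbb N$. Covariance concentration gives
$$\|\mathbb N^\top\mathbb X_S-I\|+\|\mathbb N^\top\mathbb F\|+\|\mathbb X_S^\top\mathbb T-\Gamma\|+\|\widehat U_S-\Gamma\|+\|\widehat\Sigma_{SS}-\Sigma_{SS}\|\le C\nu.\tag{10}$$
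The sample covariance of $(X_S,f)$ also has eigenvalues in $[c,C]$.

Suppose a symmetric penalty $\Omega$ has an exact minimizer $\widehat B$. By convexity and sign symmetry, setting rows to zero cannot increase $\Omega$. Comparison with $B=0$ then shows that $\mathcal E=\mathbb F-\mathbb X\widehat B$ and $\widehat B$ have Frobenius norm at most $C$.

Let $w$ be a unit vector with $\widehat Bw=0$, and define
$$P=I-ww^\top,\qquad R=\mathbb X^\top\mathcal E,\qquad g_j=PR_j,\qquad r=Rw=\widehat Uw.$$
Since $R\in\partial\Omega(\widehat B)$ and $\Omega$ is constant on orbits,
$$\langle R,\Pi\widehat BO\rangle\le\langle R,\widehat B\rangle\quad\text{for all }\Pi,O.\tag{11}$$
Varying $O$ shows that $\widehat B^\top R$ is symmetric, so $\widehat B^\top r=0$. Flipping one sign gives $\langle g_j,\widehat B_j\rangle\ge0$. Signed swaps of two rows give
$$|\langle g_j,\widehat B_k\rangle|+|\langle g_k,\widehat B_j\rangle|\le\langle g_j,\widehat B_j\rangle+\langle g_k,\widehat B_k\rangle.\tag{12}$$
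We can also move row $k$ to position $j$, rotate it to align with $R_j$, and choose signs that make all other terms nonnegative. This gives
$$\|R_j\|\,\|\widehat B_k\|\le\langle R,\widehat B\rangle.\tag{13}$$

For $j\le s$, put $y_j=\widehat B_j+R_j$. Direct substitution gives
$$y_j=M\Gamma_j+\zeta_j,\qquad M=\mathcal E^\top\mathbb T,\qquad\zeta=\mathbb N^\top\mathbb F-(\mathbb N^\top\mathbb X_S-I)\widehat B_S,\tag{14}$$
with $\|M\|\le C$ and $\|\zeta\|_F\le C\nu$. Since $\langle R_j,\widehat B_j\rangle\ge0$, we have $\|R_j\|^2+\|\widehat B_j\|^2\le\|y_j\|^2$. Hence
$$\sum_{j=3}^s(\|R_j\|^2+\|\widehat B_j\|^2)\le Cb^2.\tag{15}$$

**Lemma 2.** *If $\|g_1\|+\|g_2\|\le b$, then $\|\widehat B_S-\Gamma^0/2\|_F\le Cb$.*

*Proof.* By (15), $\|R_SP\|_F\le Cb$. We have $\widehat\Sigma_{SS}\widehat B_S=\widehat U_SP-R_SP$. Since $P$ has rank two in $\mathbb R^3$, also $\|\widehat U_SP\|\ge\sigma_2(\widehat U_S)\ge1/2$. Thus $\|\widehat B\|_F\ge c$, and by (15) one of the first two rows has norm at least $c$.

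Now (13) gives $\|R_1\|+\|R_2\|\le C\langle R_SP,\widehat B_S\rangle\le Cb$. Therefore $\|R_S\|_F\le Cb$. The claim follows from (10) and $\widehat B_S=\widehat\Sigma_{SS}^{-1}(\widehat U_S-R_S)$. ∎

### B.2 Proof of Theorem 3

None of the events used here depends on the tuning. For SEAS, the form of the two subdifferentials gives
$$\|g_j\|\ge\lambda_1+\lambda_2\frac{\|\widehat B_j\|}{\|\widehat B\|}\ \ (j\le s),\qquad\|g_k\|\le\lambda_1\ \ (k>s),\qquad\|r_S\|\le\lambda_2.\tag{16}$$
By (15) and $n\le s^2$, we get $\lambda_1\le Cb/\sqrt s\le Cb\nu$.

Given the responses, $\mathbb N^\top\mathbb F$ has i.i.d. centered normal rows with covariance at least $cI/n$. Projecting $\widehat U_S=\Gamma\mathbb T^\top\mathbb F+\mathbb N^\top\mathbb F$ away from $\mathrm{span}(\Gamma)$ leaves an $(s-2)\times3$ matrix of this kind. Hence $\lambda_2\ge\sigma_3(\widehat U_S)\ge c\nu$.

For $k=1,2$, we have
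$$R_{s+k}=\tfrac12R_k+\mathcal E^\top\mathbb G_{s+k}.\tag{17}$$
Also $\|\mathbb X_S^\top\mathbb G_{s+k}\|\le C\nu$ and $\|(\mathbb F-\mathbb XB^\star)^\top\mathbb G_{s+k}\|=O_P(n^{-1/2})=o_P(\nu)$. It follows that
$$\|g_k\|\le Cb\nu+C\nu\|\widehat B-B^\star\|_F.$$
The right side tends to zero, so Lemma 2 applies. It gives $\|g_1\|\le Cb\nu$ and $\|\widehat B_1\|/\|\widehat B\|\ge c$. But then (16) gives $\|g_1\|\ge c\lambda_2\ge c\nu$, a contradiction for small $b$. ∎

### B.3 Proof of Theorem 4

For large $C_0$, we have $\sqrt{\log s/n}\le m$. Since $n\le s^{3/2}$, we also have $n^{-1/2}=o(\nu^2)$.

An exact minimizer equals the unique minimizer restricted to $S$, which depends only on the observations of $(X_S,Y)$. The conditional probability bounds in Step 1 refer to this restricted minimizer. They are the only bounds that depend on $\Omega$, and together they fail with probability $o(1/s)$. A union bound therefore covers the whole family.

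**Step 1: the ring forces $\|g_k\|\le Cm$ for $k\in\{1,2,s+1,s+2\}$.**

For a ring row $j$, let $B^{(j)}$ minimize $Q$ among matrices supported on $S\setminus j$, and let $\mathcal E^{(j)}$ be its residual. Compare $B^{(j)}$ with the matrix obtained by zeroing row $j$ of $\widehat B$. Strong convexity gives
$$c\|\widehat B-B^{(j)}\|_F^2\le Q(B^{(j)})-Q(\widehat B)\le\langle R_j,\widehat B_j\rangle+\tfrac12\widehat\Sigma_{jj}\|\widehat B_j\|^2\le C(m+\|\zeta_j\|)^2.$$
From (14),
$$\zeta_j=\mathcal E^{(j)\top}\mathbb N_j-(\widehat B-B^{(j)})_S^\top(\mathbb X_S^\top\mathbb N_j-e_j).$$
The first term is conditionally normal, because $\mathcal E^{(j)}$ does not involve $G_j$. Its norm is at most $C\sqrt{\log s/n}$ except with probability $s^{-3}$. The second term has norm at most $C\nu(m+\|\zeta_j\|)$. Since $\nu\to0$, every ring row satisfies
$$\|\zeta_j\|\le C\sqrt{\log s/n},\qquad\|y_j\|\le Cm.\tag{18}$$

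Next consider the $p'=p-s-2$ pure noise predictors. Conditionally, their $R_k$ equal $n^{-1/2}(\mathcal E^\top\mathcal E)^{1/2}\omega_k$, with $\omega_k$ i.i.d. standard normal in $\mathbb R^3$. Here $\mathcal E^\top\mathcal E\succeq cI$, by the eigenvalue bound for $(X_S,f)$.

Each of the three unit balls centered at $\sqrt{\log p'}\,e_i$ has normal probability at least $p'^{-2/3}$. Except with probability $3\exp(-p'^{1/3})$, each contains some $\omega_k$. Consequently,
$$h(x):=\max_{k>s}|\langle R_k,x\rangle|\ge c\sqrt{\log p/n}\quad\text{for every unit vector }x.\tag{19}$$

Let $g$ be $g_{s+1}$ or $g_{s+2}$, and suppose $g\ne0$. The range of $P$ is a plane containing $g$. So there is a unit vector $x_0\in\mathrm{span}(e_1,e_2)$ with $mPMx_0=tg$ for some real $t$, and $|t|\,\|g\|\le Cm$. Some ring row $\Gamma_j$ lies within $\pi m/J\le Cn^{-1/2}$ of $mx_0$. By (14) and (18), $Py_j=tg+O(\sqrt{\log s/n})$.

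Exactness gives $\widehat B_j\ne0$, so we may put $x=\widehat B_j/\|\widehat B_j\|$. Applying (12) with $k>s$ gives
$$h(x)\le\langle g_j,x\rangle\le\langle Py_j,x\rangle\le|t|\,h(x)+C\sqrt{\log s/n}.$$
By (19) and $p\ge s^{C_0}$, the last term is at most $h(x)/2$. Hence $|t|\ge1/2$ and $\|g\|\le Cm$.

The last term of (17) is conditionally normal, with norm at most $C\sqrt{\log s/n}$ except with probability $s^{-3}$. Thus $\|g_1\|+\|g_2\|\le Cm$ as well.

**Step 2: all active rows satisfy $\|g_j\|\le Cm$.**

By Lemma 2, $\widehat B_k=e_k/2+O(b)$ for $k=1,2$. These two rows form a well-conditioned basis of the range of $P$, and we may take $w=e_3+O(b)$. For $3\le j\le s$, (12) and (15) give
$$c\|g_j\|\le Cm+2\|g_j\|\,\|\widehat B_j\|\le Cm+Cb\|g_j\|.$$
This proves the claim for small $b$.

**Step 3: the ladder rows fit their noise.**

By (10) and Lemma 2, $Me_2=e_2/2+O(b)$. Write $PMe_2=\mu u$, where $\mu=1/2+O(b)$ and $u=e_2+O(b)$ is a unit vector. Let $z=\mathbb N^\top\mathbb Fe_3$. Given the responses, its entries are i.i.d. centered normal with variance at most $C/n$. We claim that
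$$u^\top\widehat B_S^\top z\ge\nu^2/10.\tag{20}$$

The dominant rows contribute $O_P(n^{-1/2})$ to the left side. By (18), the ring rows contribute $O_P(mJn^{-1/2})$. Both terms are $o_P(\nu^2)$.

For the rest of this step, subscript $i$ refers to the $i$-th ladder row. Put $\gamma_i=u^\top g_i$. By (14),
$$\widehat B_i+g_i=\mu\alpha_iu+P\zeta_i.\tag{21}$$
So the ladder contributes
$$\mu\sum_i\alpha_iz_i+\sum_i(u^\top\zeta_i)z_i-\sum_i\gamma_iz_i.$$
The first sum is $O_P(n^{-1/2})=o_P(\nu^2)$.

In the second sum, replace $u$ by $e_2$, and replace $\widehat B_S$ by $\Gamma^0/2$ in (14). This changes the sum by $O(b\nu^2)$ and leaves $\sum_i\{\mathbb N_i^\top(\mathbb F_2-\mathbb X_2/2)\}z_i$. Given the observations of $(Y,X_2)$, the summands are i.i.d. products of two centered normal variables, each with variance at most $C/n$. Their covariance, multiplied by $n$, converges in probability to
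$$\mathrm E\{\tau^2(f_2-X_2/2)f_3\}.$$
This equals $1/2$ in (M1) and $1/4$ in (M2). The second sum is therefore at least $(1/5-Cb)\nu^2$.

For the third sum, we show that $\gamma_i$ varies slowly along the ladder. Let $\ell=\lceil b^{-3/2}s\nu\rceil$. Then $\ell=o(s)$ and $\ell\nu^2\ge s^{1/4}$. For $\ell<k\le2\ell$ and $i\le s'-2\ell$, put
$$\delta_i=g_{i+k}-g_i,\qquad\beta_i=\zeta_{i+k}-\zeta_i,\qquad\theta=\mu(\alpha_{i+k}-\alpha_i)\asymp(bn)^{-1/2}.$$
By (12), $\langle\delta_i,\widehat B_{i+k}-\widehat B_i\rangle\ge0$. Substituting (21) gives $\|\delta_i\|^2\le\theta u^\top\delta_i+\langle\delta_i,\beta_i\rangle$, and hence
$$0\le\|\delta_i\|^2\le2\theta u^\top\delta_i+\|\beta_i\|^2.\tag{22}$$

The sum of $u^\top\delta_i$ telescopes, so by Step 2 it is at most $C\ell m$. Also $\theta\ell m\le C\nu^2$ and $\sum_i\|\beta_i\|^2\le C\nu^2$. Thus the nonnegative right sides of (22) sum to at most $C\nu^2$. It follows that
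$$\sum_i|u^\top\delta_i|^2\le C\nu^2,\qquad\sum_i|u^\top\delta_i|\le C\nu^2/\theta\le C\nu^2\sqrt{bn}.$$
Now use Hölder's inequality, the interpolation $\|x\|_{4/3}\le\|x\|_1^{1/2}\|x\|_2^{1/2}$, and $\|z\|_4\le Cs^{1/4}n^{-1/2}$. They give
$$\sum_{i\le s'-2\ell}|\gamma_{i+k}-\gamma_i|\,|z_i|\le Cb^{1/4}\nu^2.$$
Averaging over $k$ yields
$$\sum_{i\le s'-2\ell}\gamma_iz_i=\sum_{i\le s'}\gamma_i\bar z_i+O(b^{1/4}\nu^2),$$
where each $\bar z_i$ is $\ell^{-1}$ times a sum of at most $\ell$ prescribed entries of $z$.

By Step 2, the sum on the right is at most $Cm\sum_i|\bar z_i|=O_P(\nu/\sqrt\ell)=o_P(\nu^2)$ in absolute value. The last $2\ell$ terms $\gamma_iz_i$ contribute at most $Cm\ell/\sqrt n\le Cb^{1/2}\nu^2$. So the third sum is $O(b^{1/4}\nu^2)$, and (20) follows for small $b$.

**Step 4: the row space is tilted.**

Expand $0=u^\top\widehat B^\top r$ using $r_S=\Gamma\mathbb T^\top\mathbb Fw+\mathbb N^\top\mathbb Fw$. Since $\mathbb T^\top\mathbb F=\mathrm{diag}(1,1,0)+O_P(n^{-1/2})$, we get
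$$w_3\,u^\top\widehat B_S^\top z\le C(|w_1|+|w_2|)+O_P(n^{-1/2}).$$
Moreover, $r_1=w_1+O_P(n^{-1/2})$ and $r_{s+2}=w_2/2+O_P(n^{-1/2})$. By (20),
$$|r_1|+|r_{s+2}|\ge c\nu^2.\tag{23}$$

**Step 5: the tilt contradicts symmetry.**

Let $v=e_1+O(b)$ be the unit vector orthogonal to $u$ and $w$. Put
$$\chi=(Rv)^\top\widehat Bv=\sum_{j\le s}(v^\top g_j)(v^\top\widehat B_j).$$
The dominant rows contribute at most $Cm$. Every other term is at most $(v^\top y_j)^2/4$. The ring therefore contributes at most $CJm^2\le Cm$. On the ladder, (21) gives $v^\top y_j=v^\top\zeta_j$. Hence $\chi\le C(m+\nu^2)$.

Form $B'=\Pi\widehat B$ by moving row 1 to the empty position $s+2$ with a sign of our choice. Since $\widehat B^\top r=0$,
$$r^\top B'v=(\pm r_{s+2}-r_1)\,\widehat B_1^\top v.$$
By (23), one sign makes this at least $c\nu^2$ in absolute value. By Step 1, the move changes $(Ru)^\top\widehat Bu$ and $(Rv)^\top\widehat Bv$ by at most $Cm$.

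Apply (11) with this $\Pi$ and with a rotation that fixes $u$ and turns $v$ toward $\pm w$ by an angle $\phi\in(0,\pi/2)$. For the appropriate sign,
$$c\nu^2\sin\phi\le(1-\cos\phi)\chi+Cm\le C\phi^2\nu^2+Cm.$$
Taking $\phi$ to be a small absolute constant gives $\nu^2\le Cm=Cb^2/\sqrt s$. But $n\le s^{3/2}$ gives $\nu^2\ge1/\sqrt s$. For small $b$, this is a contradiction. ∎
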